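# An inexact feasibility pump with a nearly optimal number of NLP subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasibility pump for convex mixed integer nonlinear programming (MINLP) repeatedly projects an integer point onto the continuous relaxation. We ask how many projections are needed when each may use its own ellipsoidal norm and is solved only to a relative duality gap $\varepsilon\le 1/2$. The variables are bounded, and $n$ of them are integer. The task is to find a point of the relaxation within distance $\delta$ of integrality, or to prove infeasibility.

Let $\lambda=\log(1/\delta)/\log(1/\varepsilon)$. We give a pump that needs $O(n^2 2^n\log(2+n^3\lambda))$ projections, regardless of the ranges of the variables, the number of continuous variables and the constraint functions. For exact projections this is $O(n^22^n)$. Conversely, if $n\ge2$ and $\delta\le 1/(49n)$, every deterministic method that sees the problem only through such projections needs $\Omega(2^n(1+\frac1n\log(2+\lambda)))$ of them. The number of projections is thus determined up to a factor polynomial in $n$. We also extend the upper bound to the minimization of a convex objective. All bounds count nonlinear programming (NLP) subproblems, not running time.

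*Keywords:* Mixed integer nonlinear programming; Feasibility pump; Inexactness; Lattice width; Oracle complexity

## 1. Introduction

We consider convex mixed integer nonlinear programs

$$
\text{(MINLP)}\quad\begin{cases}\min & F(x,y)\\ \text{s.t.}& G(x,y)\le 0,\\ & x\in X\cap\mathbb Z^n,\ y\in Y,\end{cases}
$$

where $X$ and $Y$ are polytopes and $G_1,\dots,G_m$ are convex and continuously differentiable. The objective $F$ plays no role before Sect. 4.

The feasibility pump (FP) was introduced by Fischetti et al. [8] for linear problems. Bonami et al. [6] carried it over to MINLP. Their method alternates between an NLP, which projects an integer point onto the continuous relaxation and yields a cut, and a master problem, which selects an integer point satisfying all cuts. Later variants include the objective [18] or reweight the distance during the run [9].

In practice the NLPs are never solved exactly. Li and Vicente [14] analyzed this issue for outer approximation and generalized Benders decomposition, and Tamm and Kronqvist [19] recently related it to cycling. Li and Liu [13] proposed an *inexact* FP and gave a non-cycling theorem under a condition on the residuals of every pair of iterations. Their perturbed cuts need not be valid, and two of their feasible test problems were declared infeasible. These works concern finite termination. They leave open how many NLPs a pump needs, and how this number depends on the accuracy of the NLP solver.

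Some bounds are known in related models. Outer approximation can need $2^n$ iterations [10]. By the theorem of Doignon [7], Bell [4] and Scarf [17], $2^n$ cuts always suffice to certify infeasibility, but the theorem does not say how to find them. For integer variables with range $R$, centerpoint methods use $O(n2^n\log R)$ first-order evaluations, and cutting plane methods need $\Omega(2^n\log R)$ [3]; see also [2]. Recursions in the style of Lenstra [12] examine a number of slices that is independent of $R$, namely $(\log n)^{O(n)}$ in the version of Reis and Rothvoss [16]. The recent singly exponential algorithm [1] makes $2^{O(n)}$ times polynomially many separation calls, with a polynomial that depends on $\log R$. We know of no earlier bound that has the optimal base $2$ and is independent of the range, even for exact subproblems.

Let

$$
S=\{(x,y)\in X\times Y: G(x,y)\le0\},\qquad K=\{x:(x,y)\in S\text{ for some }y\},
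$$

and assume $S\neq\emptyset$. We write $|\cdot|$ for the Euclidean norm and take logarithms to base $2$. Fix an integrality tolerance $\delta\in(0,1/2]$. A point $(x,y)\in S$ is *$\delta$-feasible* if $|x-z|\le\delta$ for some $z\in\mathbb Z^n$. The *feasibility task* is to return a $\delta$-feasible point or to declare correctly that (MINLP) is infeasible.

Each projection may use its own ellipsoidal norm, and it is solved to a relative duality gap $\varepsilon\in[0,1/2]$ (Assumption 2.1). Put

$$
\lambda=\frac{\log(1/\delta)}{\log(1/\varepsilon)},\qquad\text{with }\lambda=0\text{ if }\varepsilon=0 .
$$

Let $N$ be the least worst-case number of projections with which a deterministic method, having no other access to $G$, can solve the feasibility task. We prove that, for $n\ge2$ and $\delta\le1/(49n)$,

$$
c_1\,2^n\Big(1+\frac{\log(2+\lambda)}{n}\Big)\ \le\ N\ \le\ c_2\,n^2\,2^n\log(2+n^3\lambda),
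$$

where $c_1,c_2>0$ are absolute constants. The upper bound holds for all $n$ and $\delta$. For exact projections, general integer variables of any range therefore cost at most a factor $O(n^2)$ more than binary variables do in the worst case. For fixed $n\ge2$, a constant gap $\varepsilon>0$ costs a factor $\Theta(\log\log(1/\delta))$. This factor stays bounded as $\delta\to0$ if and only if $\varepsilon$ is at most a fixed positive power of $\delta$.

Our method combines the flat directions of Lenstra with the parity argument of [4,7,17]. A centerpoint cut removes a share $2^{-n}$ of the remaining integer points [3]. We instead remove a share $2^{k-n-1}$ of the $k$-dimensional lattice flats on which the outer approximation is wide. When $k$ is the largest dimension of such a flat, their number is bounded in terms of $n$ alone. A single flat is handled by collecting a nearly triangular system of chords, in the spirit of Betke and Henk [5].

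Sect. 2 presents the pump and the upper bound. Sect. 3 proves the lower bounds. Sect. 4 treats the objective function, a question raised at the end of [13]. Sect. 5 contains some final remarks.

## 2. Inexact feasibility pump when the norm is variable

For a positive definite matrix $H$, let $\|h\|_H=(h^\top Hh)^{1/2}$. The subproblems are

$$
\text{NLP}(z,H)\quad\begin{cases}\min&\|x-z\|_H\\ \text{s.t.}&(x,y)\in S.\end{cases}
$$

**Assumption 2.1.** For each subproblem the solver returns an *$\varepsilon$-solution*. This is a point $(p,\tilde y)\in S$ together with a vector $a$ such that $\|a\|_{H^{-1}}\le1$ and

$$
a^\top(x-z)\ \ge\ (1-\varepsilon)\,\|p-z\|_H\qquad\text{for all }x\in K. \tag{1}
$$

The cut (1) certifies that the optimal value is at least $(1-\varepsilon)\|p-z\|_H$. The exact projection is a $0$-solution, with $a=H(p-z)/\|p-z\|_H$, or $a=0$ if $p=z$. Hence $\varepsilon$-solutions exist without any constraint qualification.

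Assumption 2.1 can be checked from the KKT residuals of the current subproblem alone. Include the inequalities defining $X\times Y$ among the $G_j$. Given $(p,\tilde y)\in S$ with $r=\|p-z\|_H>0$ and multipliers $\mu\ge0$ (negative ones are first reset to zero), define as in [13]

$$
u=\frac{H(p-z)}{r}+\sum_j\mu_j\nabla_xG_j(p,\tilde y),\qquad v=\sum_j\mu_j\nabla_yG_j(p,\tilde y),\qquad w_j=\mu_jG_j(p,\tilde y).
$$

It suffices that

$$
2\|u\|_{H^{-1}}+\frac{\|w\|_1+|v|\operatorname{diam}Y}{r}\le\varepsilon. \tag{2}
$$

Indeed, let $a_0=H(p-z)/r-u$. Convexity of $\sum_j\mu_jG_j$ gives $a_0^\top(x-p)\ge-\|w\|_1-|v|\operatorname{diam}Y$ on $K$. Also $a_0^\top(p-z)\ge r(1-\|u\|_{H^{-1}})$. Thus (2) implies (1) for $a=a_0/(1+\|u\|_{H^{-1}})$, and $\|a\|_{H^{-1}}\le 1$.

The pump maintains a polytope $P\supseteq K$. One *iteration* consists of the following operations.

- Choose a matrix $H$ and an integer point $z$ within distance $\delta/2$ of $P$.
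- Obtain an $\varepsilon$-solution of $\text{NLP}(z,H)$, and add the cut (1) to $P$.
- *Stop* if the convex hull of the returned points contains a $\delta$-feasible point.

To describe the choice of $z$ and $H$ we need some notation. A *$k$-flat* is a set $A=z+V$, where $z\in\mathbb Z^n$ and $V$ is a $k$-dimensional subspace spanned by integer vectors. Write $h=h_V+h_\perp$ for the orthogonal decomposition of a vector with respect to $V$. Let $\det V$ be the determinant of the lattice $V\cap\mathbb Z^n$, and let

$$
V^*=\{c\in V: c^\top h\in\mathbb Z\text{ for all }h\in V\cap\mathbb Z^n\}
$$

be its dual lattice. For a nonempty compact set $Q$, put

$$
\operatorname{wd}(Q,c)=\max_{x\in Q}c^\top x-\min_{x\in Q}c^\top x,\qquad \operatorname{wd}_\delta(Q,c)=\operatorname{wd}(Q,c)+\delta|c|.
$$

For $Q\subseteq A$, let $Q^+$ be the set of points of $A$ within distance $\delta/2$ of $Q$. Then $\operatorname{wd}_\delta(Q,c)=\operatorname{wd}(Q^+,c)$ for $c\in V$.

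We use three standard facts. The first is the flatness theorem in the form of Kannan and Lovász [11].

- **(F1)** There is an absolute constant $c_0\ge1$ such that, with $f=c_0n^2$, the following holds. If $\dim A\ge1$ and a convex body $Q\subseteq A$ has no integer point, then $\operatorname{wd}(Q,c)\le f$ for some $c\in V^*\setminus\{0\}$.
- **(F2)** If $V\subseteq V'$ and $c\in(V')^*$, then $c_V\in V^*$. Moreover, $\operatorname{wd}_\delta(Q,c_V)\le\operatorname{wd}_\delta(Q,c)$ for $Q\subseteq A$.
- **(F3)** $(\det V)^2V^*\subseteq\mathbb Z^n$, and $\det(V\cap c^\perp)=|c|\det V$ for primitive $c\in V^*$.

The *width* of a flat with respect to the current polytope is

$$
\omega(A)=\min\{\operatorname{wd}_\delta(P\cap A,c):c\in V^*\setminus\{0\}\}.
$$

We set $\omega(A)=0$ if $P\cap A=\emptyset$, and $\omega(A)=\infty$ if $A$ is a single integer point of $P$. Widths never increase as cuts are added. Let

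$$
q=18^{n+1}f,\qquad q_k=2^{n-k}q,\qquad \Delta=(q_0/\delta)^n .
$$

A $k$-flat is *thin* if $\omega(A)\le q$, and *wide* if $\omega(A)>q_k$.

**Algorithm 2.1** *(Variable-norm inexact feasibility pump).*

**Initialization.** Set $P=X$ and $k=n$.

**REPEAT**

1. If no $k$-flat is wide, decrease $k$ by one and skip Steps 2 and 3.
2. Choose a wide $k$-flat $A$ that equals $(A_1+A_2)/2$ for the largest number of ordered pairs $(A_1,A_2)$ of parallel wide $k$-flats.
3. Perform iterations as in Lemma 2.2 until $A$ is thin or the pump stops.

**UNTIL** the pump stops or $k<0$. In the latter case, declare (MINLP) infeasible.

**Theorem 2.1.** *Let $0\le\varepsilon\le1/2$ and $0<\delta\le1/2$. Under Assumption 2.1, Algorithm 2.1 solves the feasibility task with*

$$
O\big(n^2\,2^n\log(2+n^3\lambda)\big)
$$

*NLP subproblems. The implied constant is absolute.*

The proof uses three lemmas. The first measures a flat in one direction. An *$\eta$-chord* of $A$ is a difference of the $x$-parts of two returned points, possibly equal, that both lie within distance $\eta$ of $A$.

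**Lemma 2.1.** *Let $A$ be a flat, let $c\in V^*\setminus\{0\}$ satisfy $\delta|c|\le f$, and let $\eta>0$ and $T\ge1$. After $O\big(\log(2+\log T/\log(1/\varepsilon))\big)$ suitable iterations, either the pump has stopped, or $A$ is thin, or we have an $\eta$-chord $e$ with*

$$
|c^\top e|\ge T\qquad\text{or}\qquad \operatorname{wd}_\delta(P\cap A,c)\le16\max\{f,|c^\top e|\}. \tag{3}
$$

**Proof.** We may assume throughout that the pump does not stop and that $\omega(A)>q>4f$. Let $Q=(P\cap A)^+$ and $Z=Q\cap\mathbb Z^n$. Both sets shrink with $P$.

For $x\in Q$, the body $\frac34x+\frac14Q\subseteq Q$ contains an integer point by (F1). Thus $Z\ne\emptyset$. Taking $x$ to maximize $|g|$ over $Q$, we also get

$$
\max_Q|g|\le2\max_Z|g|\qquad\text{for every affine function }g. \tag{4}
$$

Put

$$
D=\operatorname{diam}X+1,\qquad \alpha=\frac f{4D},\qquad \beta=\frac{2(|c|D+f)}{\eta},\qquad \eta_0=\min\Big\{\eta,\frac f{4\beta}\Big\}.
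$$

Every point of $Z$ is within distance $D$ of every point of $X$.

*A base point.* Project any $z\in Z$ in the norm $\|h\|^2=|h_V|^2+(2D/\eta_0)^2|h_\perp|^2$, and call the returned point $b$. Some $x\in P\cap A$ satisfies the new cut, so $\|b-z\|\le2\|x-z\|\le2D$. Hence $b$ is within distance $\eta_0$ of $A$. Define $g(x)=c^\top(x-b)$.

*Tests.* All further iterations, called tests, project points $z\in Z$ in the norm

$$
\|h\|_H^2=(c^\top h)^2+\nu(h)^2,\qquad\text{where }\nu(h)^2=\alpha^2|h_V|^2+\beta^2|h_\perp|^2 .
$$

The choice of constants gives

$$
\nu(x-z)\le f/2\qquad\text{for }x\in(P\cap A)\cup\{b\}. \tag{5}
$$

Since $b\in K$ satisfies (1), each returned point $p$ has $\|p-z\|_H\le2\|b-z\|_H\le2(|c|D+f)$. So $p$ is within distance $\eta$ of $A$.

Let $\ell$ be the maximum of $f$ and of all values $|g(p)|$ obtained in tests so far. Call $z\in Z$ *active* if $g(z)>4\ell$, and call $g(z)$ its value. The set of active points only shrinks. We claim that, after a test at an active point of value $s$,

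$$
\begin{aligned}&\text{either } g(p)\ge s/2\text{ and all active values exceed }2s,\\ &\text{or all active values are less than }2\varepsilon s\le s.\end{aligned} \tag{6}
$$

If $g(p)\ge s/2$, then $4\ell\ge2s$ and the first alternative holds. Suppose that $g(p)<s/2$. Write $a=H\bar a$, so that $\|\bar a\|_H\le1$, and let $\gamma=-c^\top\bar a$. Then $|\gamma|\le1$, and Cauchy–Schwarz gives $a^\top h\le-\gamma c^\top h+\nu(h)$ for all $h$. By (1) and (5), every $x\in(P\cap A)\cup\{b\}$, with the updated $P$, satisfies

$$
\gamma\,(s-g(x))\ \ge\ (1-\varepsilon)(s-g(p))-f/2 . \tag{7}
$$

The right side is positive because $s>4f$. Taking $x=b$ shows that $0<\gamma\le1$. Therefore $g\le\varepsilon s+(1-\varepsilon)g(p)+f/2$ on $P\cap A$. Since $\delta|c|/2\le f/2$, we get $g\le\varepsilon s+2\ell$ on $Z$. An active point $z'$ has $2\ell<g(z')/2$, and hence $g(z')<2\varepsilon s$. This proves (6).

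*The search.* We first eliminate the active values that are at most $2T$. Let $s_-$ and $s_+$ be the least and the largest of them. Initially $s_+/s_-\le T$.

While $\varepsilon s_+>s_-$, test the largest active value not exceeding $\sqrt{s_-s_+}$. By (6), the remaining values all lie on one side of this geometric mean, so $\log(s_+/s_-)$ is at least halved. The loop therefore ends within the stated number of tests.

Once $\varepsilon s_+\le s_-$, test $s_+$. Among the values at most $2T$, this leaves only values in $[s_-,2s_-)$. A test at the least of these removes them all.

If active points remain, their values exceed $2T$, and we test the least one. By (6), either $g(p)>T$ and we return $e=p-b$, or no active point remains.

Now repeat the search with $-c$ in place of $c$, keeping $b$, $H$ and $\ell$. Unless a chord with $|c^\top e|\ge T$ is found, we end with $|g|\le4\ell$ on $Z$. Then (4) gives $\operatorname{wd}_\delta(P\cap A,c)\le16\ell$. We return $e=p-b$, where $p$ maximizes $|g|$ among $b$ and the points returned by the tests. □

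**Lemma 2.2.** *Let $A$ be a $k$-flat with $\det V\le\Delta$. After $O((k+1)\log(2+n^3\lambda))$ suitable iterations, either the pump has stopped or $A$ is thin.*

**Proof.** If $A=\{z\}\subseteq P$, one iteration with $H=I$ either returns $z$ or cuts it off. Let $k\ge1$, and put

$$
T=2nf\,(\Delta^2f/\delta)^n .
$$

Since $\log q_0=O(n)$, we have $\log T=O(n^3\log(1/\delta))$. It is thus enough to show that $2k$ applications of Lemma 2.1 suffice. Suppose that after $2k$ applications, chosen as below, the pump has not stopped and $A$ is not thin.

Let $e_1,e_2,\dots$ be the chords obtained. Application $i$ uses a tolerance $\eta_i\le\delta/2$ and any direction $c_i$ in

$$
\mathcal C_i=\{c\in V^*\setminus\{0\}:\ \delta|c|\le f,\ \ |c^\top e_j|\le f\text{ for all }j<i\}.
$$

These sets are nested, and they are nonempty for $i\le2k+1$. Indeed, $\mathcal C_1$ contains every nonzero projection of a coordinate vector onto $V$. For $i>1$, let $I$ be the convex hull of the endpoints of the earlier chords, and let $I'$ be its orthogonal projection onto $A$. An integer point of $(I')^+$ would be within distance $\delta$ of $I$, and the pump would have stopped. So (F1), applied to $(I')^+$, gives an element of $\mathcal C_i$.

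Let $w_i=|c_i^\top e_i|$. Call application $i$ *long* if $w_i\ge T$, and *short* otherwise.

*At most $k-1$ applications are long.* Suppose that $\mathcal C_{i+1}$ and $\mathcal C_i$ have the same span. Write $c_i=\sum_l\theta_ld_l$ with linearly independent $d_l\in\mathcal C_{i+1}$. By (F3), multiplication by $(\det V)^2$ turns $c_i$ and the $d_l$ into integer vectors of length at most $\Delta^2f/\delta$. Cramer's rule and Hadamard's inequality give $|\theta_l|\le(\Delta^2f/\delta)^n$. Since $|d_l^\top e_i|\le f$, it follows that $w_i<T$. Each long application therefore lowers the dimension of the span, which stays between $1$ and $k$.

*At most $k$ applications are short.* Let application $i$ be short, and let $P_i$ be the polytope at its end. Since $A$ is not thin, (3) yields

$$
w_i>q/16,\qquad\operatorname{wd}(P_i\cap A,c_i)\le16w_i .
$$

By compactness, for small $\eta>0$ the set $\{x\in P_i:\operatorname{dist}(x,A)\le\eta\}$ has width at most $17w_i$ in direction $c_i$. We choose all later tolerances this small. All returned points lie in $K\subseteq P_i$, so

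$$
|c_i^\top e_j|\le f\quad(j<i),\qquad |c_i^\top e_j|\le17w_i\quad(j>i). \tag{8}
$$

Suppose there are $k+1$ short applications, and renumber them $1,\dots,k+1$ in order. Since $\dim V=k$, there are coefficients with $\sum_j|\theta_j|=1$ and $\sum_j\theta_je_j\perp V$. Put $\sigma_i=\sum_{j\ge i}|\theta_j|$. Taking the inner product with $c_i$ and using (8), we get $|\theta_i|w_i\le f+17w_i\sigma_{i+1}$. Hence

$$
\sigma_i\le18\sigma_{i+1}+16f/q .
$$

Since $\sigma_{k+2}=0$, this gives $1=\sigma_1\le\frac{16}{17}\,18^{k+1}f/q<1$, which is impossible.

So there were at most $2k-1$ applications, a contradiction. □

The last lemma shows that making one flat thin eliminates many other wide flats.

**Lemma 2.3.** *Suppose that no flat of dimension greater than $k$ is wide, and that the set $\mathcal W$ of wide $k$-flats is nonempty.*

*(a) $|\mathcal W|\le(q_0+1)^n$, and every member of $\mathcal W$ has $\det V\le\Delta$.*

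*(b) Once the flat chosen in Step 2 is thin, at most $(1-2^{k-n-1})|\mathcal W|$ wide $k$-flats remain.*

**Proof.** (a) We build a tree of flats with root $\mathbb R^n$. Let $A'=z'+V'$ be a node of dimension $j>k$. Choose $c\in(V')^*$ attaining $\omega(A')\le q_j$. Then $c$ is primitive and $|c|\le q_0/\delta$. The children of $A'$ are the flats $\{x\in A':c^\top(x-z')=i\}$, $i\in\mathbb Z$, that meet $P$. There are at most $q_0+1$ of them. By (F3), their determinant is at most $(q_0/\delta)\det V'$.

Let $A\in\mathcal W$ be contained in $A'$. If $c_V\ne0$, then (F2) gives $\omega(A)\le\omega(A')\le q_j<q_k$, which is false. So $c^\top x$ is constant on $A$, and $A$ lies in a child of $A'$. Every member of $\mathcal W$ is therefore a node at depth $n-k$, which proves (a).

(b) Let $A_1,A_2$ be wide $k$-flats with directions $V_1,V_2$, and suppose that $A=(A_1+A_2)/2$ contains an integer point. Then $A$ is a flat with direction $V_1+V_2$, and $P\cap A\supseteq\frac12(P\cap A_1)+\frac12(P\cap A_2)$. By (F2), for $c\in(V_1+V_2)^*$,

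$$
\operatorname{wd}_\delta(P\cap A,c)\ge\tfrac12\operatorname{wd}_\delta(P\cap A_1,c_{V_1})+\tfrac12\operatorname{wd}_\delta(P\cap A_2,c_{V_2}). \tag{9}
$$

If $c\ne0$, at least one of its two projections is nonzero. If $V_1\ne V_2$, we would get $\dim A>k$ and $\omega(A)>q_k/2\ge q_{\dim A}$, contrary to the hypothesis. So $V_1=V_2$, and then (9) shows that $A$ is wide. For $k=0$ this conclusion is just the convexity of $P$.

The integer points of a $k$-flat, reduced modulo $2$, form a coset of size $2^k$ in $(\mathbb Z/2\mathbb Z)^n$. If the cosets of $A_1,A_2\in\mathcal W$ meet, then $(A_1+A_2)/2$ contains an integer point. By the preceding paragraph, the two flats are parallel, so their cosets coincide, and their midpoint belongs to $\mathcal W$.

Thus at most $2^{n-k}$ different cosets occur. By Cauchy–Schwarz, at least $2^{k-n}|\mathcal W|^2$ ordered pairs share a coset. The flat $A$ chosen in Step 2 is therefore the midpoint of at least $2^{k-n}|\mathcal W|$ ordered pairs.

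In each such pair either member determines the other. Once $A$ is thin, (9) for the new polytope shows that the two members cannot both be wide. Hence at least $2^{k-n-1}|\mathcal W|$ flats have ceased to be wide. □

**Proof of Theorem 2.1.** Widths never increase, so the hypothesis of Lemma 2.3 holds whenever Step 2 is reached. By part (a), Lemma 2.2 applies in Step 3. By both parts, for a given $k$ this step is executed at most

$$
1+2^{n-k+1}n\ln(q_0+1)=O(n^22^{n-k}) \tag{10}
$$

times. Multiplying by the bound of Lemma 2.2 and using $\sum_{k\ge0}(k+1)2^{-k}=4$ gives the stated count.

If the pump stops, it has a $\delta$-feasible point. If $k<0$ is reached, no $0$-flat is wide. Then $P\supseteq K$ has no integer point, and (MINLP) is infeasible. □

In contrast to [13], all cuts here are valid, and no condition links the residuals of different iterations. The tree in Lemma 2.3 also shows that Steps 1 and 2 are finite computations on $P$ alone.

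## 3. Lower bounds on the number of subproblems

In this section a *method* knows $n$, $\varepsilon$, $\delta$ and $X$. It may submit $\text{NLP}(z,H)$ for any $z\in\mathbb R^n$ and any positive definite $H$, and it learns about $K$ only from the returned pairs $(p,a)$. It must be correct for every choice of $\varepsilon$-solutions. Its other computations are unrestricted.

**Theorem 3.1.** *Let $n\ge2$, $0\le\varepsilon\le1/2$ and $0<\delta\le1/(49n)$. In the worst case, every deterministic method for the feasibility task needs*

*(a) at least $2^n$ subproblems;*

*(b) at least $\dfrac{2^n\log(\lambda/36)}{8n+28}$ subproblems, if $\lambda\ge36$.*

*This holds even when $K$ is a polytope and there are no continuous variables.*

Part (a) adapts the usual example for Doignon's theorem. Part (b) places independent hard problems at the vertices of a cube, as is done for first-order oracles in [2,3].

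**Proof.** In both parts we give answers that are valid for two polytopes $K^-\subseteq K^+$. The first has no $\delta$-feasible point, and the second has an integer point. The method must declare $K^-$ infeasible and must not do so for $K^+$, so it cannot have finished.

For a vertex $v$ of a unit cube, the function $s_v(t)=\|t-v\|_1$ is affine on the cube. For $v\ne v'$ we have $s_v+s_{v'}\ge1$.

(a) Let $X=[0,1]^n$ and $K^-=\{x\in X:s_v(x)\ge1/3\text{ for all }v\}$. Its distance from $\mathbb Z^n$ is at least $1/(3\sqrt n)>\delta$. Answer with exact projections onto $K^-$. At each returned point at most one constraint $s_v\ge1/3$ is active. After fewer than $2^n$ subproblems, one of these constraints has never been active. Deleting it changes none of the projections, and gives a polytope $K^+$ containing the corresponding vertex.

(b) *The instances.* Write points as $(t,x)\in\mathbb R^{n-2}\times\mathbb R^2$, and put

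$$
\xi_1=2x_1+1+\sqrt8\,x_2,\qquad\xi_2=2x_1+1-\sqrt8\,x_2,\qquad\phi=3+\sqrt8,\qquad B=\delta^{-1/4}.
$$

On $\mathbb Z^2$ the product $\xi_1\xi_2=(2x_1+1)^2-8x_2^2$ is an odd integer. Expanding $(3\pm\sqrt8)^j$ shows that, for every integer $j\ge0$, some integer point has $(\xi_1,\xi_2)=(\phi^j,\phi^{-j})$.

Let $X=[0,1]^{n-2}\times\{x:|\xi_1|\le B,\ |\xi_2|\le B\}$. With each $v\in\{0,1\}^{n-2}$ we associate a *block* of four inequalities,

$$
|\xi_1|\le L+3Bs_v(t),\qquad|\xi_2|\le W+3Bs_v(t), \tag{11}
$$

with its own parameters $L,W>0$. On $X$ the block is strictly satisfied wherever $s_v\ge1/3$. Let $K_v(L,W)$ be the set of points of $X$ satisfying it.

For each block we keep ranges $[L^-,L^+]$ and $[W^-,W^+]$. An *open* block has an interval $[i,j]$, with integers $0\le i<j\le\log_\phi B$, and ranges

$$
[L^-,L^+]=[\phi^i,\phi^j],\qquad[W^-,W^+]=[\phi^{-j},\phi^{-i}].
$$

*Closing* a block collapses both ranges to their lower endpoints. Let $K^-$ and $K^+$ be the subsets of $X$ defined by all blocks with the lower and the upper parameters, respectively. The ranges will only shrink, so $K^-$ grows and $K^+$ shrinks.

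If block $v$ is open, $K^+$ contains the integer point with $t=v$ and $(\xi_1,\xi_2)=(\phi^j,\phi^{-j})$. On the other hand, $K^-$ has no $\delta$-feasible point. Suppose that an integer point $(v,x)$ is within distance $\delta$ of $K^-$. The gradients of $\xi_1,\xi_2$ have length less than $4$, and

$$
(3B\sqrt n+4)\delta\le7B\sqrt n\,\delta\le1/B\le\min\{L^-,W^-\}.
$$

So (11) gives $|\xi_1(x)|\le2L^-$ and $|\xi_2(x)|\le2W^-$. Then $|\xi_1\xi_2|\le4/\phi<1$, which is impossible.

*The answers.* Put

$$
m_0=\lfloor2\log_\phi(4/\varepsilon)\rfloor+1,\qquad J=2^{2n+7}.
$$

Since $m_0\le9\log_\phi(1/\varepsilon)$, we have $(\log_\phi B)/m_0\ge\lambda/36\ge1$. Let $m\ge0$ be the largest integer with $m_0J^m\le\log_\phi B$. Initially every block is open, with interval $[0,m_0J^m]$.

Given $\text{NLP}(z,H)$, let $p_X$ be the projection of $z$ onto $X$ in this norm. If $s_v(p_X)\ge1/3$ for all $v$, we answer with $p_X$ and its exact cut. Otherwise exactly one $v$ has $s_v(p_X)<1/3$, and we *charge* the subproblem to that block. On each of its first $m$ charges, we replace the interval of the block by one of its $J$ equal subintervals, chosen below. On the next charge we close the block.

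We then return the exact projection $p$ of $z$ onto $K_v(L^-,W^-)$, with its exact vector $a$. We must have $s_v(p)<1/3$, since otherwise the block would be slack at $p$, forcing $p=p_X$. So $p$ satisfies all other blocks, and $p\in K^-$. It remains to ensure that (1) holds on $K_v(L^+,W^+)\supseteq K^+$. This is clear if the block is closed or if $p=z$.

*Choice of the subinterval.* After a linear change of coordinates, assume that $H=I$. Denote a generic point by $\zeta$, and write

$$
K_v(L,W)=\{\zeta:C\zeta\le b^0+Lb^1+Wb^2\},
$$

where $C$ has $2n+4$ rows and $b^1,b^2\ge0$. For each nonempty set $\sigma$ of linearly independent rows, let $C_\sigma^\dagger=C_\sigma^\top(C_\sigma C_\sigma^\top)^{-1}$ and

$$
e_0=C_\sigma^\dagger(C_\sigma z-b^0_\sigma),\qquad e_1=C_\sigma^\dagger b^1_\sigma,\qquad e_2=C_\sigma^\dagger b^2_\sigma .
$$

Call a subinterval *bad* if, for some $\sigma$ and some $(L,W)$ in its ranges, two nonzero numbers among $|e_0|$, $L|e_1|$, $W|e_2|$ have their ratio in $[\varepsilon/4,4/\varepsilon]$.

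Write $L=\phi^{\theta_1}$ and $W=\phi^{-\theta_2}$, so that $\theta_1,\theta_2$ lie in the subinterval. Each of the three ratio conditions confines $\theta_1$, $\theta_2$ or $(\theta_1+\theta_2)/2$ to a fixed interval of length less than $m_0$. Such an interval meets at most two subintervals. Hence at most $6\cdot2^{2n+4}<J$ subintervals are bad, and we choose one that is not.

Let $d=z-p$ and $r=|d|>0$. By optimality and Carathéodory's theorem, $d=C_\sigma^\top\mu$ for some $\mu\ge0$ and some independent set $\sigma$ of rows active at $p$. For this $\sigma$,

$$
d=e_0-L^-e_1-W^-e_2,\qquad d^\top e_l=\mu^\top b^l_\sigma\ge0\quad(l=1,2).
$$

Hence $r^2\le d^\top e_0$, and so $r\le|e_0|$.

The largest of $|e_0|$, $L^-|e_1|$, $W^-|e_2|$ exceeds the other two by a factor greater than $4/\varepsilon\ge8$. If it were not $|e_0|$, we would have $r>|e_0|$. So it is $|e_0|$. By continuity, $L|e_1|$ and $W|e_2|$ stay below $\varepsilon|e_0|/4$ throughout the ranges. Therefore $r\ge|e_0|/2$ and $L^+|e_1|+W^+|e_2|\le\varepsilon r$. For $\zeta\in K_v(L^+,W^+)$ we obtain

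$$
d^\top(\zeta-p)=\mu^\top C_\sigma(\zeta-p)\le(L^+-L^-)\,d^\top e_1+(W^+-W^-)\,d^\top e_2\le\varepsilon r^2 .
$$

With $a=-d/r$, this is (1).

*The count.* All answers are valid for both of the current sets $K^-$ and $K^+$. After fewer than $2^{n-2}(m+1)$ subproblems some block is still open. Since $m+1>\log(\lambda/36)/(2n+7)$, part (b) follows. □

## 4. Inexact feasibility pump when the objective is minimized

Let $F$ be convex and continuous, and fix an accuracy $\tau>0$. Put $S_t=\{(x,y)\in S:F(x,y)\le t\}$, and let $K_t$ be its projection onto the $x$-space. Bisection on $t$ would introduce a dependence on $\tau$ and on the range of $F$. We avoid both by applying Megiddo's parametric search [15] inside each flat.

We use two kinds of subproblems:

- projections $\text{NLP}(z,H)$ onto nonempty sets $S_t$, solved as in Assumption 2.1 with $\varepsilon=1/2$;
- minimizations of $F$ over $S$, or over a nonempty set $\{(x,y)\in S:\|x-z\|_H\le\rho\}$, which return a feasible point with absolute error less than $\tau$.

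**Theorem 4.1.** *Let $0<\delta\le1/2$. With*

$$
O\big(n^2\,2^n\log^2(2+n\log(1/\delta))\big)
$$

*such subproblems, one can either prove that (MINLP) is infeasible or find a $\delta$-feasible point of value at most $\mathrm{OPT}+2\tau$. Here $\mathrm{OPT}\in\mathbb R\cup\{\infty\}$ is the optimal value of (MINLP), and the implied constant is absolute.*

We first note that Lemma 2.2 works with weaker answers. A *threshold query* $(z,H,\rho)$ is answered by just one of the following:

- **(T1)** a point $(p,\tilde y)\in S$ with $\|p-z\|_H\le\rho$;
- **(T2)** a cut $a^\top(x-z)\ge\rho'$, valid on $K$, with $\|a\|_{H^{-1}}\le1$ and $\rho'>\rho/2$.

**Lemma 4.1.** *Lemma 2.2, with its bound for $\varepsilon=1/2$, also holds for threshold queries.*

**Proof.** Subproblems were used in three places. For $k=0$, take $\rho=\delta$. Then (T1) stops the pump, and (T2) cuts off $z$.

For the base point in Lemma 2.1, take $\rho=2D$. Then (T1) gives the required point $b$, and (T2) makes $P\cap A$ empty.

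For a test of value $s$, take $\rho=s/2$. In case (T1) we have $g(p)\ge s/2$. Also $\|p-z\|_H\le|c|D$, so $p$ is within distance $\eta$ of $A$. In case (T2), inequality (7) holds with right side $s/4-f/2>0$. This gives $g\le3s/4+f<s$ on $Z$. Thus (6) holds with $\varepsilon=1/2$, and the rest of both proofs is unchanged. □

**Proof of Theorem 4.1.** First minimize $F$ over $S$, obtaining a point of value $t_0$. We maintain a nonincreasing cutoff $U$, initially $\infty$, and a polytope $P\supseteq K_U$. Once $U<\infty$, we also keep a $\delta$-feasible *incumbent* of value at most $U+\tau$.

If ever $U<t_0$, we terminate, because the incumbent then has value less than $\min_SF+2\tau$. So we may assume that $S_U\ne\emptyset$.

We follow Algorithm 2.1, replacing Step 3 by a procedure that always makes $A$ thin. It consists of one *outer run* of Lemma 4.1 and several *inner runs* of Lemma 2.2. Each run applies the stopping test only to its own points, which is all that the proofs of these lemmas use. A query $(z,H,\rho)$ of the outer run is answered as follows.

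1. Project $z$ onto $S_U$. If the returned point has $\|p-z\|_H>\rho$, answer (T2) with its cut.
2. Otherwise, minimize $F$ over $\{(x,y)\in S:\|x-z\|_H\le\rho\}$. Take the better of the result and the point from item 1, and let $t\le U$ be its value. Then $K_{t-\tau}$ does not meet the ellipsoid.
3. Perform an inner run for the set $S_t$ and the flat $A$, on a copy of $P$.
   - If it finds a $\delta$-feasible point, make that point the incumbent and set $U=t-\tau$. Repeat item 1, which now answers (T2).
   - Otherwise it produces a polytope $P^t\supseteq K_t$ for which $A$ is thin. *Store* $t$ and $P^t$, and answer (T1) with the point from item 2.

Stored levels are kept only for the current flat. As soon as $U\le t$ for some stored $t$, we abandon the outer run and replace $P$ by $P\cap P^t$. This preserves $P\supseteq K_U$ and makes $A$ thin.

Until that happens, all points given to the outer run lie in $S_U$, and all cuts are valid on $K_U$, for the current $U$. The answers are thus consistent with a single convex set, so Lemma 4.1 bounds the length of the run.

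If the outer run makes $A$ thin, we are done with $A$. If it stops with a $\delta$-feasible point, then by convexity the value of that point is at most the largest stored level $t$. We make it the incumbent and set $U=t-\tau$. Now $P\cap P^t$ makes $A$ thin, as above.

Each run has length $O((k+1)\log(2+n\log(1/\delta)))$, and each outer query costs at most one inner run and three further subproblems. Lemma 2.3 uses only that $P$ is a shrinking polytope, so (10) still bounds the number of flats treated. Since $\sum_k(k+1)^22^{-k}$ converges, the stated count follows.

At the end $P$ has no integer point, so no feasible point has value at most $U$. If $U=\infty$, then (MINLP) is infeasible. Otherwise the incumbent has value at most $\mathrm{OPT}+\tau$. □

## 5. Conclusions and final remarks

We have determined, up to a factor polynomial in $n$, how many inexact projections in variable ellipsoidal norms a deterministic method needs for the feasibility task, when $n\ge2$ and $\delta\le1/(49n)$. The answer is $2^n\log(2+\lambda)$, and the upper bound holds for any finite ranges of the variables. With an additional factor $O(\log(2+n\log(1/\delta)))$ over the case $\varepsilon=1/2$, the same scheme finds a $\delta$-feasible point of nearly optimal value.

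These are statements about the number of NLPs, in exact real arithmetic. Between two NLPs, Algorithm 2.1 may inspect $2^{O(n^2)}$ flats. Its matrices $H$ can be badly conditioned, so the work inside one NLP may still depend on the ranges. We make no claim about practical speed.

Two questions remain open. For exact projections our bounds are $2^n$ and $O(n^22^n)$, and we do not know whether $O(2^n)$ suffices. It would also be useful to know how much of Theorem 2.1 survives when $H$ must be diagonal or well conditioned.
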